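# Asymptotically-Optimal Kinodynamic Planning with an Underestimated Cost Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** AO-RRT grows a tree in the state-cost space and draws the cost of each sample from $[0,c_{\max}]$. Existing analyses need $c_{\max}$ to exceed the optimal cost $c^*$. We ask what happens when it does not. Consider a $C^{1,1}$ system with a positive cost rate, whose optimal trajectory touches no obstacle and ends where a smooth goal boundary can be crossed transversally. We prove that AO-RRT remains asymptotically optimal whenever $w(c^*-c_{\max})$ is below a problem-dependent constant, where $w$ is the weight of the cost in the metric. The bound may even be zero or negative. This fails for $C^{1,\alpha}$ costs, for every $\alpha<1$, but an explicit near-optimality guarantee holds for all Lipschitz systems with arbitrary obstacles.

Underestimation can also be strictly faster. For a point robot in $\mathbb R^d$ with an unobstructed shortest path, accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-(d+2)})$ expected iterations with any fixed valid bound. For small $w$ it takes $\Theta(\varepsilon^{-(d+1)})$ with $c_{\max}=0$, and $O(\varepsilon^{-(d+3/4)})$ with $c_{\max}<0$.

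## I. Introduction

In kinodynamic motion planning a robot obeys

$$\dot x=f(x,u),\qquad x\in\mathcal X\subset\mathbb R^d,\quad u\in\mathcal U\subset\mathbb R^D,$$

and must travel from $x_{\rm init}$ to a goal region without leaving the free space $\mathcal F$. A trajectory $\pi$ with control $\Upsilon:[0,T]\to\mathcal U$ is charged

$$\mathrm{cost}(\pi)=\int_0^T g(\pi(t),\Upsilon(t))\,dt .$$

A planner is *asymptotically optimal* (AO) if the cost of its solution converges almost surely to the infimum $c^*$.

The first AO sampling-based planners, due to Karaman and Frazzoli [3], connect pairs of states exactly. Later planners, such as SST and SST* [5], only simulate the dynamics forward. Hauser and Zhou [2] proposed to append the accumulated cost to the state and to run a feasible planner, such as RRT [4], in the resulting space. Kleinbort et al. [1] analyzed the single-tree version, AO-RRT, for Lipschitz systems. Zhong et al. [6] refined that proof and added terminal costs. Deshpande and How [7] obtained finite-sample guarantees for a different, deterministic forward search on flat systems.

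The proofs in [1], [6] follow the method of [15]. They cover a reference trajectory by small balls in the state-cost space and wait for samples to land in them. For a reference with a fixed number of constant controls, accuracy $\varepsilon$ leads to a lower bound of order $\varepsilon^{d+D+2}$ on the success probability of a step. The argument requires the sampled costs to extend beyond $c^*$, which is unknown.

The algorithm of [1], however, never rejects a vertex for exceeding $c_{\max}$. It therefore makes sense to run it with a bound that is too small, and to ask what it converges to. In the extreme case $c_{\max}=0$, the only sample that the robot could ever reach is the root. To our knowledge this question has not been studied.

A low sampled cost makes the nearest-neighbor query favor cheap vertices. Such a preference is an old heuristic [9], [10], and it is built into SST. It carries a risk, since cheap vertices can hide the ones that lead to the optimum. Moncton and Frew [8] call the corresponding effect in SST *crowding out*.

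### A. Contribution

We show that the effect of an underestimate is controlled by $w(c^*-c_{\max})$.

- For Lipschitz systems, AO-RRT approximates any given robust trajectory if the weighted underestimate is below an explicit threshold (Theorem 1).
- For $C^{1,1}$ systems with a positive cost rate and a regular optimum that touches no obstacle, a small fixed value causes no loss at all (Theorem 2). The direction from an unreachable sample to its nearest vertex plays the role of a Pontryagin costate.
- Neither the smallness nor the $C^{1,1}$ regularity can be dropped (Theorem 3).
- In the setting of Theorem 2, with a piecewise-constant optimal control and a convex control set with $D\ge2$, a negative bound gives accuracy $\varepsilon$ in $O(\varepsilon^{-(d/2+D)})$ expected iterations (Theorem 4). This halves the coefficient of $d$ in the exponent obtained from covering balls.
- For a point robot with an unobstructed shortest path, matching lower bounds show that the speedup over valid bounds is real (Theorem 5).

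Our main device is to track the vertex that minimizes a test function, instead of a vertex in a ball. It adapts ideas from extremal aiming and proximal analysis [11], [12] and from viscosity solutions [13]. Transporting a quadratic estimate along an optimal trajectory is standard in the theory of semiconcave value functions [14].

Section II describes the algorithm, and Section III contains the analysis. Section IV removes the need to tune the weight. Section V treats the point robot, and Section VI lists open questions.

## II. The AO-RRT algorithm with an arbitrary cost bound

The set $\mathcal X$ is compact. The sets $\mathcal X_{\rm goal}\subset\mathcal F\subset\mathcal X$ are open in $\mathbb R^d$, and $x_{\rm init}\in\mathcal F\setminus\mathcal X_{\rm goal}$. The set $\mathcal U$ is compact and is the closure of its interior.

Write $y=(x,c)$ and $F(y,u)=(f(x,u),g(x,u))$, and let $x(y),c(y)$ be the components of $y$. Let $\Phi_{u,s}(y)$ be the result of following $\dot y=F(y,u)$ from $y$ for time $s$. For $w>0$ put

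$$\|(x,c)\|^2=|x|^2+wc^2 .$$

This is the weighted metric of [1], with $w=w_c/w_x$.

The tree starts at $y_{\rm init}=(x_{\rm init},0)$. Each iteration performs three steps.

1. Draw independently and uniformly $x_{\rm rand}\in\mathcal X$, $u_{\rm rand}\in\mathcal U$, $t_{\rm rand}\in[0,T_{\rm prop}]$, and $c_{\rm rand}$ from the segment between $0$ and $c_{\max}$.
2. Find a vertex $y_{\rm near}$ nearest to $y_{\rm rand}=(x_{\rm rand},c_{\rm rand})$.
3. Add $y_{\rm new}=\Phi_{u_{\rm rand},t_{\rm rand}}(y_{\rm near})$ as a child of $y_{\rm near}$ if the connecting arc stays in $\mathcal F$.

This is Algorithm 1 of [1], except that $c_{\max}$ may be any real number. Let $\mathcal Z$ be the compact set from which $y_{\rm rand}$ is drawn. Let $\pi_k$ be the cheapest solution after $k$ iterations, with cost $\infty$ if there is none. Let $N_\varepsilon$ be the first $k$ with $\mathrm{cost}(\pi_k)\le c^*+\varepsilon$.

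## III. Theoretical properties of AO-RRT with an underestimated bound

We write $B_r(x)$ for an open Euclidean ball and $s_+=\max\{s,0\}$. The letter $C$ denotes constants that may change from line to line.

**Assumption 1 (Lipschitz system).** The functions $f$ and $g\ge0$ are bounded on $\mathbb R^d\times\mathcal U$ and $K$-Lipschitz in each argument.

**Definition 1.** A trajectory from $x_{\rm init}$ with a measurable control is *free* if it stays in $\mathcal F$. It is *valid* if it also ends in $\mathcal X_{\rm goal}$. A valid $\pi:[0,T]\to\mathcal F$ has *clearance* $\delta$ if $B_\delta(\pi(t))\subset\mathcal F$ for all $t$ and $B_\delta(\pi(T))\subset\mathcal X_{\rm goal}$. The *lift* of a trajectory pairs its state with its accumulated cost. The set of endpoints of lifts of free trajectories is denoted by $\mathcal R$.

Every valid trajectory has positive clearance, and every vertex belongs to $\mathcal R$. We assume that a valid trajectory exists, and $c^*$ is the infimum of their costs.

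**Theorem 1.** *Let Assumption 1 hold. Let $\pi$ be valid, with duration $T$ and clearance $\delta$, and let $\bar c>\mathrm{cost}(\pi)$. If*

$$w(\bar c-c_{\max})\le e^{-(2K+1)T}\min\left\{\frac{\delta^2}{16\bar c},\ \frac{\bar c-\mathrm{cost}(\pi)}{2K^2T}\right\},\tag{1}$$

*then there are $a,b>0$ such that $\Pr[\mathrm{cost}(\pi_k)>\bar c]\le ae^{-bk}$ for all $k$.*

For fixed $w$ and $c_{\max}<c^*$, condition (1) fails as $\bar c\downarrow c^*$. To reach the optimum we use more structure.

**Assumption 2 (Regular optimum).**

1. The functions $f,g$ are $C^{1,1}$, that is, differentiable with Lipschitz derivatives, and $g\ge g_0>0$.
2. Some free trajectory $\pi^*$, with duration $T>0$ and measurable control $\Upsilon^*$, has cost $c^*$ and ends at a point $x^*\in\partial\mathcal X_{\rm goal}$.
3. Near $x^*$ the goal equals $\{h<0\}$ for some $h\in C^{1,1}(\mathbb R^d)$, and $\nabla h(x^*)\cdot f(x^*,u)<0$ for some $u\in\mathcal U$.

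The following is our main result.

**Theorem 2.** *Under Assumptions 1 and 2 there is $\theta>0$, depending only on the planning problem, with the following property. If*

$$w(c^*-c_{\max})\le\theta,\tag{2}$$

*then for every $\varepsilon>0$ there are $a,b>0$ such that $\Pr[\mathrm{cost}(\pi_k)>c^*+\varepsilon]\le ae^{-bk}$ for all $k$. In particular, AO-RRT is AO.*

**Definition 2.** A *limit curve* is a uniform limit of lifts of valid trajectories whose durations converge and whose costs tend to $c^*$. A problem is *curved* if no limit curve solves $\dot y=F(y,u)$, for a constant $u$, on a time interval of positive length.

**Theorem 3.**

*(a) Let Assumption 1 hold, with $g\ge g_0>0$, and let the problem be curved. If $c_{\max}\ge0$ and*

$$w(c^*-c_{\max})>\operatorname{diam}(\mathcal X)\sup|f|/g_0,$$

*then $\mathrm{cost}(\pi_k)$ does not converge to $c^*$ in any run.*

*(b) For every $\alpha\in(0,1)$ there is an obstacle-free problem with $d=D=2$ and $c^*=1$ that satisfies Assumptions 1 and 2, except that $g$ is only $C^{1,\alpha}$, and has the following property. For every $w>0$ and every $c_{\max}\in(1/4,1)$, almost surely $\lim_k\mathrm{cost}(\pi_k)>c^*$.*

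For the rates, suppose that $\mathcal U$ is convex. Put $\beta=(D+1)/2$ if $\mathcal U$ is a Euclidean ball, and $\beta=D$ otherwise. Define

$$q=\frac d2+\max\Big\{\beta,\ 1+\frac\beta2\Big\},\qquad n=\begin{cases}d+2,&c_{\max}>0,\\ d+1,&c_{\max}=0,\\ d/2+1,&c_{\max}<0.\end{cases}$$

Note that $n<q$ when $c_{\max}<0$.

**Theorem 4.** *Let Assumptions 1 and 2 and condition (2) hold. Suppose that $\mathcal U$ is convex and $\Upsilon^*$ is piecewise constant with finitely many pieces. Then, as $\varepsilon\to0$,*

$$\mathbb E N_\varepsilon=O\big(\varepsilon^{-\max\{n,q\}}\big)\quad\text{if } n\ne q,$$

*and $\mathbb EN_\varepsilon=O(\varepsilon^{-q}\log^{q+1}(1/\varepsilon))$ if $n=q$.*

### A. Properties of the nearest-neighbor query

Fix a closed ball $\mathcal B\supset\mathcal X$. The first lemma identifies a sample, possibly far from the tree, that selects the minimizer of a test function. For $\lambda>0$, an error in this sample has only a quadratic effect on the value selected.

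**Lemma 1.** *Let $\psi(x,c)=c+\phi(x)$, where $\nabla\phi$ is $M$-Lipschitz on $\mathcal B$. Let $v$ minimize $\psi$ over the vertices. For $\lambda\ge0$ with $w\lambda M\le1/2$, put*

$$z=\big(x(v)-w\lambda\nabla\phi(x(v)),\ c(v)-\lambda\big).$$

*If $\|y_{\rm rand}-z\|\le r$, then*

$$\|y_{\rm near}-v\|\le4r,\qquad w\lambda\big(\psi(y_{\rm near})-\psi(v)\big)\le r^2 .$$

*Proof.* Write $y=y_{\rm near}$, $\rho=\|y-v\|$ and $\Delta=\psi(y)-\psi(v)\ge0$. Taylor's inequality gives $\nabla\psi(v)\cdot(y-v)\ge\Delta-M\rho^2/2$. Hence

$$\|y-z\|^2-\|v-z\|^2=\rho^2+2w\lambda\,\nabla\psi(v)\cdot(y-v)\ge\tfrac12\rho^2+2w\lambda\Delta .$$

Replacing $z$ by $y_{\rm rand}$ changes the left side by at most $2r\rho$ and makes it nonpositive. Thus $\rho^2/2+2w\lambda\Delta\le2r\rho$. Both claims follow, since $2r\rho-\rho^2/2\le2r^2$. ∎

**Definition 3.** A *guide* for a control $\Upsilon:[0,T]\to\mathcal U$ is a family $\psi_t(x,c)=c+\phi_t(x)$, $t\in[0,T]$, such that:

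- on $\mathcal B$, we have $|\nabla\phi_t|\le G$, the gradient $\nabla\phi_t$ is $M$-Lipschitz, and $\phi_t$ is uniformly Lipschitz in $t$;
- $\psi_0(y_{\rm init})=0$;
- $\psi_t(y(t))$ is nonincreasing along every solution of $\dot y=F(y,\Upsilon(t))$, with obstacles ignored.

**Lemma 2.** *Let $\psi$ be a guide and let $\kappa_0,\delta>0$. Suppose that whenever $(x,c)\in\mathcal R$ and $\psi_t(x,c)\le\kappa_0$, the number $\lambda=(c-c_{\max})_+$ satisfies*

$$B_{\delta/2}(x)\subset\mathcal F,\qquad w\lambda M\le\tfrac12,\qquad w\lambda|\nabla\phi_t(x)|\le\delta/4.\tag{3}$$

*(i) For each $r>0$ there is $p>0$, independent of $t$ and of the tree, such that if a vertex $v$ minimizes $\psi_t$ and $\psi_t(v)\le\kappa_0$, then $\Pr[\|y_{\rm near}-v\|\le r]\ge p$.*

*(ii) For each $\kappa\in(0,\kappa_0]$, the probability that no vertex satisfies $\psi_T\le\kappa$ after $k$ iterations decays exponentially in $k$.*

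*Proof.* (i) Take $\lambda=(c(v)-c_{\max})_+$ in Lemma 1. Then $c(z)=\min\{c(v),c_{\max}\}$ lies in the sampled segment. By (3), $B_{\delta/4}(x(z))\subset\mathcal X$. So $\Pr[\|y_{\rm rand}-z\|\le r/4]$ has a uniform positive lower bound.

(ii) Let $\tau=T/m$, with $m$ large. Call stage $j$ complete when some vertex has $\psi_{j\tau}\le j\kappa/m$. Stage $0$ is complete at the start.

Suppose that stage $j<m$ is complete. Put $t=j\tau$, and let $v$ minimize $\psi_t$. Following $\Upsilon$ from $v$ during $[t,t+\tau]$ leads to

$$\tilde y=v+\int_t^{t+\tau}F(v,\Upsilon(s))\,ds+O(\tau^2).$$

Choose $u\in\mathcal U$ minimizing $\nabla\psi_{t+\tau}(v)\cdot F(v,u)$. Expanding $\psi_{t+\tau}$ at $v$ gives

$$\psi_{t+\tau}(\Phi_{u,\tau}(v))\le\psi_{t+\tau}(\tilde y)+C\tau^2\le\psi_t(v)+C\tau^2 .$$

Fix $m$ so that $C\tau^2\le\kappa/(2m)$, $\tau<T_{\rm prop}$ and $\tau\sup|f|<\delta/8$.

By uniform continuity there is $r>0$, independent of $j,v,u$, with the following property. If $y_{\rm near},u_{\rm rand},t_{\rm rand}$ are within $r$ of $v,u,\tau$, then the new edge is free and completes stage $j+1$. By (i) and our conditions on $\mathcal U$, this event has conditional probability bounded below. The time to complete stage $m$ is therefore dominated by a sum of $m$ geometric variables. ∎

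### B. Proof of Theorem 1

Let $(\pi(t),c_t)$ be the lift of $\pi$. Put $\Delta=\bar c-\mathrm{cost}(\pi)$ and $A=\max\{4\bar c/\delta^2,\ K^2T/(2\Delta)\}$. With $\eta=x-\pi(t)$, define

$$\psi_t(x,c)=c-c_t+Ae^{(2K+1)(T-t)}|\eta|^2-\frac{K^2t}{4A}.$$

Along a solution driven by the control of $\pi$,

$$\frac d{dt}\psi_t\le K|\eta|-A|\eta|^2-\frac{K^2}{4A}\le0 .$$

So $\psi$ is a guide, with $M=2Ae^{(2K+1)T}$.

If $y\in\mathcal R$ and $\psi_t(y)\le\Delta/2$, then $c+A|\eta|^2\le\bar c$. Hence $c\le\bar c$, $|\eta|\le\delta/2$ and $|\nabla\phi_t(x)|\le M\delta/2$. Condition (1) says exactly that $w(\bar c-c_{\max})M\le1/2$. Thus (3) holds with $\kappa_0=\Delta/2$.

A vertex with $\psi_T\le\Delta/2$ lies in the goal and costs at most $\bar c$. Lemma 2(ii) completes the proof. ∎

### C. Proof of Theorem 2

The previous guide loses $K^2T/(4A)$ because it ignores the first-order effect of a deviation. We now construct one that loses nothing. Write $y^*(t)=(\pi^*(t),c^*_t)$ for the lift of $\pi^*$, and $\eta=x-\pi^*(t)$.

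Define $\nu>0$ and a function $\ell$ by

$$\frac1\nu=\max_{u\in\mathcal U}\frac{-\nabla h(x^*)\cdot f(x^*,u)}{g(x^*,u)},\qquad \ell(x,c)=c-c^*+\nu h(x).$$

Let $\bar u$ attain the maximum. Near $x^*$, every solution satisfies

$$\dot\ell=g+\nu\nabla h\cdot f\ge-C|x-x^*|.\tag{4}$$

Under the control $\bar u$ we also have $|\dot\ell|\le C|x-x^*|$ and $\dot h\le-g_0/(2\nu)$.

**Lemma 3.** *There is a guide for $\Upsilon^*$ that is constant along solutions driven by $\Upsilon^*$, has the form $\psi_T=\ell+A|x-x^*|^2$ at time $T$, and satisfies*

$$\psi_t(y^*(t))=0,\qquad \psi_t(y)\ge|\eta|^2\quad\text{for all }y\in\mathcal R,\ t\in[0,T].\tag{5}$$

*Proof.* We first show that

$$\ell(y)\ge-C\rho^2\quad\text{if } y\in\mathcal R\text{ and }\rho=|x-x^*|\text{ is small}.\tag{6}$$

Suppose that $h(x)\ge0$, and apply $\bar u$ from $y$. Within time $O(\rho)$ the motion reaches $h=0$ without collision, and it enters the goal immediately afterwards. At that moment the cost is at least $c^*$, so $\ell\ge0$. Meanwhile $\ell$ has changed by $O(\rho^2)$, which gives (6).

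Suppose that $h(x)<0$, so that $c\ge c^*$. We may assume $\ell(y)<0$, and then $c-c^*=O(\rho)$. On a lifted free trajectory leading to $y$, take the point $y'$ of cost $c^*$. Since $g\ge g_0$, it precedes $y$ by time $O(\rho)$. It is outside the open goal, for otherwise stopping slightly earlier would give a valid trajectory cheaper than $c^*$. Hence $\ell(y')\ge0$, and (4) gives (6).

Now let $\hat y=(\hat x,\hat c)$ be the result of following $\Upsilon^*$ from $y$ during $[t,T]$, with obstacles ignored. Set

$$\psi_t(y)=\ell(\hat y)+A|\hat x-x^*|^2 .$$

The variational equation and Grönwall's inequality show that $y\mapsto\hat y$ has a Lipschitz derivative, uniformly in $t$. The map is also Lipschitz in $t$, and $\hat c-c$ and $\hat x$ do not depend on $c$. So $\psi$ is a guide. It is constant along the flow and vanishes along $y^*$.

Let $y\in\mathcal R$. If $|\hat x-x^*|$ is below a suitable constant, the whole continuation from $y$ to $\hat y$ stays close to $\pi^*$ and is free. Then $\hat y\in\mathcal R$, and $\ell(\hat y)\ge-C|\hat x-x^*|^2$ by (6). Otherwise the same inequality holds with a larger $C$, because $\ell(\hat y)$ is bounded below. Finally, $|\hat x-x^*|\ge e^{-KT}|\eta|$, so $A=C+e^{2KT}$ gives (5). ∎

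The vector $\nabla\psi_t(y^*(t))$ solves the adjoint equation and has last coordinate $1$, so it is a normal costate. Lemma 1 says that the useful samples lie opposite to it, in the sense of the weighted metric.

From (5) and $|\nabla\phi_t|\le G$ we get

$$|c-c^*_t|\le\psi_t(y)+G|\eta|\qquad(y\in\mathcal R).\tag{7}$$

Let $\delta$ be the distance from $\pi^*$ to the complement of $\mathcal F$, and set

$$\theta=\min\Big\{\frac1{8M},\ \frac{\delta}{16G}\Big\}.$$

By (5) and (7), for small $\kappa_0$ the conditions $y\in\mathcal R$ and $\psi_t(y)\le\kappa_0$ imply $|\eta|\le\delta/2$ and $c\le c^*+\theta/w$. Then (2) gives $w(c-c_{\max})_+\le2\theta$, so (3) holds.

Given $\varepsilon$, choose $s<T_{\rm prop}$ such that applying $\bar u$ from $y^*(T)$ for time $s$ is collision free and ends in the goal with cost below $c^*+\varepsilon$. These properties persist when the start, control and duration are perturbed by at most some $r>0$.

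By (5) and (7), for small $\kappa$ every vertex with $\psi_T\le\kappa$ is within $r/2$ of $y^*(T)$. By Lemma 2(ii), the time until such a vertex appears has an exponential tail. From then on, by Lemma 2(i), each iteration produces the final edge with probability bounded below. ∎

### D. Proof of Theorem 3

Let $S$ be the closure of the set of all vertices created in a run. On a curved problem, convergence forces every point of an optimal curve to remain visible from $\mathcal Z$.

**Lemma 4.** *Let Assumption 1 hold, with $g\ge g_0>0$, and let the problem be curved. In every run with $\mathrm{cost}(\pi_k)\to c^*$ there is a limit curve $y:[0,T]\to S$ such that each $y(t)$, $0<t<T$, is a nearest point of $S$ to some $z\in\mathcal Z$.*

*Proof.* The lifts of the $\pi_k$ have bounded durations and are uniformly Lipschitz. So a subsequence converges to a limit curve $y$. Along it, the longest edge duration tends to zero. Otherwise a further subsequence of edges would converge to a constant-control arc of $y$.

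Fix $t$ and $j$. For large $k$ in the subsequence, more than $j$ edges of $\pi_k$ start at times within $1/j$ of $t$. One of them was created after iteration $j$. Its initial vertex $v_j$ was nearest to the sample $z_j$ of that iteration. Choosing $k\to\infty$ with $j$, we get $v_j\to y(t)$, so $y(t)\in S$.

Pass to a subsequence with $z_j\to z$. Each fixed vertex $v$ satisfies $\|v_j-z_j\|\le\|v-z_j\|$ for all large $j$. Taking limits proves the claim. ∎

**Part (a).** Suppose that a run converges to $c^*$. Let $t$ be a point of differentiability of the curve $y=(x,c)$ from Lemma 4, and let $z$ be the corresponding sample. The function $s\mapsto\|y(s)-z\|^2$ has a minimum at $t$, so

$$w\,(c(t)-c(z))\,\dot c(t)=(x(z)-x(t))\cdot\dot x(t)\le\operatorname{diam}(\mathcal X)\sup|f| .$$

Here $\dot c(t)\ge g_0$ and $c(z)\le c_{\max}$. Letting $t\to T$ contradicts the hypothesis.

**Part (b).** Let $\mathcal X=[-1,2]\times[-1,1]$, let $\mathcal F$ be its interior, and let $\mathcal U=[-1,1]^2$. The start is the origin, and the goal is $\mathcal F\cap\{x_1>1\}$.

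Choose a smooth $\chi\ge0$ supported in $[0,1/4]$ with $\int\chi=1/2$. Choose a smooth $\omega$ that is positive on $(1/4,1)$, vanishes elsewhere, and has $|\omega'|\le1/2$. Fix an even integer $p\ge4/(1-\alpha)$, and set

$$f=(1,\ \chi(x_1)u_1),\qquad g=1+(u_2-x_1)^p+x_2^2-\omega'(x_1)|x_2|^{1+\alpha}.$$

Then $g\ge1/2$ on $\mathcal X\times\mathcal U$. Outside $\mathcal X$, use a smooth cutoff to keep $g$ bounded, positive and Lipschitz.

Along any trajectory $x_1=t$, and $x_2$ is constant for $t\ge1/4$. Therefore

$$c(t)=t+\int_0^t\big((u_2-r)^p+x_2^2\big)\,dr-\omega(t)|x_2(t)|^{1+\alpha}.\tag{8}$$

Since $\omega(1)=0$, we have $c^*=1$, with optimal control $(0,t)$. If costs tend to $1$, the integral in (8) tends to zero, so the Lipschitz functions $x_2$ tend to zero uniformly. The only limit curve is thus $y^*(t)=(t,0,t)$, $t\in[0,1]$. Following it requires $u_2=t$, so the problem is curved.

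We use the following observation. Let $y\in\mathcal Z$ be a fixed point that almost surely lies in $S$. Then the endpoint of any fixed free constant-control arc from $y$, of duration at most $T_{\rm prop}$, also lies in $S$ almost surely. Indeed, once a vertex is within $r$ of $y$, every sample within $r$ of $y$ selects a vertex within $3r$ of $y$. Almost surely such a sample eventually comes with a control and duration within $r$ of the given ones. Now let $r\to0$.

Put $t_0=c_{\max}$. For a small $s>0$, put $t_1=t_0+s<1$ and $\xi=s^{2/(1-\alpha)}$. Then $s^p\le\xi^2$ and $\xi^{1+\alpha}=\xi^2/s^2$. Divide $[0,t_0]$ into pieces of length at most $s$, and append the piece $[t_0,t_1]$. Define two trajectories by taking $u_1\equiv\pm2\xi$ and letting $u_2$ be the left endpoint of the current piece.

For both trajectories the integral in (8) is at most $2\xi^2$. For small $s$, their cost at time $t_0$ is therefore below $c_{\max}$. Every piece starts in $\mathcal Z$, so by the observation $S$ almost surely contains both endpoints

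$$y_\pm=(t_1,\pm\xi,t_1-\Delta),\qquad \Delta=(\omega(t_0)+o(1))\,\xi^2/s^2 .$$

For small $s$ we have $0<\Delta\le s$ and $w\Delta s>\xi^2$. Every $z\in\mathcal Z$ has $t_1-c(z)\ge s$, and hence

$$\frac{\|y_+-z\|^2+\|y_--z\|^2}2-\|y^*(t_1)-z\|^2=\xi^2+w\big(\Delta^2-2\Delta(t_1-c(z))\big)\le\xi^2-w\Delta s<0 .$$

So $y^*(t_1)$ is not a nearest point of $S$ to any $z\in\mathcal Z$. Lemma 4 excludes convergence to $c^*$. ∎

Taking $\omega\equiv0$ instead gives a smooth curved problem. Theorems 2 and 3(a) both apply to it, so for $0\le c_{\max}<c^*$ it is AO for small weights and not for large ones.

### E. Proof of Theorem 4

We advance along $\pi^*$ in stages whose lengths shrink geometrically near the start, the switching times and the goal. Throughout, $\varepsilon$ is small. The notation $\gtrsim$ hides positive constants independent of $\varepsilon$, the stage and the tree.

**Good controls.** Let $u_1,\dots,u_m$ be the successive values of $\Upsilon^*$. On piece $i$, the guide of Lemma 3 is $C^1$ in $(t,y)$ and satisfies $\partial_t\psi_t=-\nabla\psi_t\cdot F(y,u_i)$. Define

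$$H_i(t,u)=\nabla\psi_t(y^*(t))\cdot\big(F(y^*(t),u)-F(y^*(t),u_i)\big).$$

Along a free arc with constant control $u$, the $C^{1,1}$ bounds give

$$\frac d{dt}\psi_t=\nabla\psi_t(y)\cdot\big(F(y,u)-F(y,u_i)\big)\le H_i(t,u)+C|\eta||u-u_i| .\tag{9}$$

Starting such an arc at $y^*(t)$ and using (5) shows that $H_i\ge0$. Also $H_i(t,u_i)=0$.

For $\gamma\in(0,2]$ there is a set $\mathcal U_i(\gamma)\subset\mathcal U$ of measure $\gtrsim\gamma^\beta$ on which

$$|u-u_i|^2+H_i(t,u)\le C\gamma\quad\text{throughout piece } i.\tag{10}$$

For a general convex $\mathcal U$, take $u_i+\frac\gamma2(\mathcal U-u_i)$. If $\mathcal U$ is a ball, normalize it to be the unit ball.

- If $|u_i|<1$, then $\nabla_uH_i(t,u_i)=0$. Take $u_i+\sqrt{\gamma/2}\,(\mathcal U-u_i)$.
- If $|u_i|=1$, then $\nabla_uH_i(t,u_i)$ is parallel to $u_i$. Take the cap $\{u\in\mathcal U:1-u\cdot u_i\le\gamma\}$, on which $|u-u_i|^2\le2\gamma$.

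To keep the minimizing vertex from lagging near the root, we use

$$\Psi_t(y)=\psi_t(y)+\mu\frac{|\eta|^2}{t+\varepsilon},$$

where $\mu=1/(16w\sup g)$ if $c_{\max}\ge0$, and $\mu=0$ otherwise. Since $|\dot\eta|\le K|\eta|+K|u-u_i|$,

$$\frac d{dt}\frac{|\eta|^2}{t+\varepsilon}\le2K\frac{|\eta|^2}{t+\varepsilon}+K^2|u-u_i|^2 .$$

Combining this with (5), (9) and (10), we find that along a free arc starting in $\mathcal R$, during piece $i$,

$$\frac d{dt}\Psi_t\le C(\Psi_t+\gamma)\qquad\text{for }u\in\mathcal U_i(\gamma).\tag{11}$$

For arbitrary $u\in\mathcal U$, (11) holds with $\gamma=1$.

**Stages.** Let $L_1,L_2$ be large constants, fixed below. Choose times $0=t_0<\dots<t_J=T-L_2\sqrt\varepsilon$ that include all switching times. We require the gaps $s_j=t_j-t_{j-1}$ to satisfy the following.

- We have $s_1=L_1\varepsilon$ and $s_J=\sqrt\varepsilon$, and both gaps at each switching time equal $\varepsilon$.
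- All gaps lie in $[\varepsilon,\min\{1,T_{\rm prop}/2\}]$, and consecutive gaps differ by a factor of at most $2$.
- Each range $[s,2s]$ contains a bounded number of gaps, independently of $\varepsilon,L_1,L_2$.

To construct them, double the gaps away from both ends of each piece until they reach a small fixed range $[s_*/2,s_*]$. Fill the middle of the piece with equal gaps from that range.

Stage $j$ is allowed the error

$$e_j=\varepsilon\Big(s_j^{1/(8q)}+(\varepsilon/s_j)^{1/(8q)}\Big)\ \text{ if }n\ne q,\qquad e_j=\frac{\varepsilon}{\log(1/\varepsilon)}\ \text{ if }n=q .$$

In both cases $e_j\le2s_j$ and $\sum_je_j\le C\varepsilon$. Let $\iota_j=1$ if $j=1$ or $t_{j-1}$ is a switching time, and $\iota_j=0$ otherwise. For a sufficiently large constant $C_0$, put

$$E_0=0,\qquad E_j=\exp(C_0s_j)\,(E_{j-1}+C_0e_j+C_0\varepsilon\iota_j).$$

Then $E_j\le C_1\varepsilon$, where $C_0$ and $C_1$ do not depend on $L_1,L_2$.

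Let $I_0=\{0\}$ and $I_j=[t_j-s_j/2,t_j]$. Stage $j$ is *complete* when $\Psi_t(v)\le E_j$ for some vertex $v$ and some $t\in I_j$. Stage $0$ is complete at the start. Suppose that stage $j-1$ is complete, as witnessed by the time $t$, and let $v$ minimize $\Psi_t$.

**Selection.** We claim that with probability

$$\gtrsim e_j^{d/2}s_j^{\,n-1-d/2}\tag{12}$$

the selected vertex satisfies $\Psi_t(y_{\rm near})\le E_{j-1}+e_j+C\varepsilon\iota_j$. By (5) and (7), the vertex $v$ has $|\eta|=O(\sqrt\varepsilon)$ and $c(v)\le c^*+O(\sqrt\varepsilon)$.

*Case 1: $c_{\max}<0$.* With probability $1/2$ we have $c_{\rm rand}\le c_{\max}/2$. Then $\lambda=c(v)-c_{\rm rand}$ satisfies $\lambda\gtrsim1$ and $w\lambda\le2\theta$. The point $z$ of Lemma 1 has $c(z)=c_{\rm rand}$ and $|x(z)-\pi^*(t)|\le\delta/2$. With conditional probability $\gtrsim e_j^{d/2}$, the state $x_{\rm rand}$ is within $\sqrt{w\lambda e_j}$ of $x(z)$. Lemma 1 then bounds the loss by $e_j$.

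*Case 2: $c_{\max}\ge0$ and $j=1$.* By (5) we may take $v=y_{\rm init}$. Apply Lemma 1 with $\lambda=0$ and $r=\varepsilon$. With probability $\gtrsim\varepsilon^{n-1}$ we get $\|y_{\rm near}-y_{\rm init}\|\le4\varepsilon$, and so $\Psi_0(y_{\rm near})\le C\varepsilon$.

*Case 3: $c_{\max}\ge0$ and $j\ge2$.* Here $t\ge L_1\varepsilon/2$ and $t\ge s_j/4$. The vertex $v$ has $|\eta|^2\le C_1\varepsilon(t+\varepsilon)/\mu$. By (7), if $L_1$ is large enough then

$$g_0t/2\le c(v)\le2t\sup g .$$

Fix $\zeta\in(0,1/2]$ with $4\zeta wc_{\max}\le\theta$, and put $\bar z=\min\{c(v),c_{\max}\}$. Consider the event

$$(1-2\zeta)\bar z\le c_{\rm rand}\le(1-\zeta)\bar z .$$

It has probability $1$ if $c_{\max}=0$, and probability $\gtrsim t$ otherwise. On this event, $\lambda=c(v)-c_{\rm rand}$ satisfies $\zeta c(v)\le\lambda\le c(v)$ and $w\lambda\le2\theta$. Consequently

$$w\lambda\Big(M+\frac{2\mu}{t+\varepsilon}\Big)\le\frac14+\frac14,$$

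so Lemma 1 applies to $\Psi_t$. Moreover $|x(z)-x(v)|\le\delta/8+|\eta|/4$. As in Case 1, the loss is at most $e_j$ with conditional probability $\gtrsim(\lambda e_j)^{d/2}\gtrsim(te_j)^{d/2}$. This proves (12).

**Propagation.** Let piece $i$ contain $[t_{j-1},t_j]$. Require $u_{\rm rand}\in\mathcal U_i(e_j/s_j)$ and $t+t_{\rm rand}\in I_j$. This has probability

$$\gtrsim s_j(e_j/s_j)^\beta\gtrsim s_j(e_j/s_j)^{q-d/2}.$$

Parametrize the new edge starting from time $t$. It lasts at most $2s_j$. It meets the previous piece only if $\iota_j=1$, and then for time at most $\varepsilon$.

By (11) and Grönwall's inequality, $\Psi\le E_j$ along the edge for as long as it is free. By (5) it then stays within $\sqrt{C_1\varepsilon}<\delta/2$ of $\pi^*$. So it is free throughout, and it completes stage $j$. Together with (12), each iteration completes stage $j$ with probability at least

$$P_j\gtrsim e_j^{\,q}s_j^{\,n-q}.$$

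Both $n$ and $q$ are multiples of $1/4$, which leaves three cases.

- If $n>q$, then $P_j\gtrsim\varepsilon^n(s_j/\varepsilon)^{1/8}$.
- If $n<q$, then $P_j\gtrsim\varepsilon^qs_j^{-1/8}$.
- If $n=q$, then $P_j\gtrsim(\varepsilon/\log(1/\varepsilon))^q$ and $J=O(\log(1/\varepsilon))$.

In each case $\sum_j1/P_j$ is within the bound of the theorem.

**Entering the goal.** The function $t\mapsto\psi_T(y^*(t))$ is nonnegative and vanishes at $T$. Hence $g+\nu\nabla h\cdot f\le0$ at $(x^*,u_m)$, and equality holds by the definition of $\nu$. Thus

$$\nabla h(x^*)\cdot f(x^*,u_m)\le-g_0/\nu,\qquad (g+\nu\nabla h\cdot f)(x^*,u)=H_m(T,u).\tag{13}$$

Suppose that stage $J$ is complete, with witness $t\in I_J$. Now $t\gtrsim1$, so the selection argument with allowed error $\varepsilon$ gives $\psi_t(y_{\rm near})\le(C_1+1)\varepsilon$ with probability $\gtrsim\varepsilon^{d/2}$.

By (13), $h(\pi^*(t))\ge g_0L_2\sqrt\varepsilon/(2\nu)$. By (5), we therefore have $h(x(y_{\rm near}))>0$ if $L_2$ is large. Applying (4) along the continuation that defines $\psi_t$ gives

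$$\ell(y_{\rm near})\le\psi_t(y_{\rm near})+C\varepsilon\le C\varepsilon .$$

Let $u_{\rm rand}\in\mathcal U_m(\sqrt\varepsilon)$. By (10) and (13), the motion crosses $h=0$ transversally within time $O(\sqrt\varepsilon)$, and until then $\dot\ell=O(\sqrt\varepsilon)$. Stopping within time $\varepsilon$ after the crossing gives a solution of cost at most $c^*+C\varepsilon$. The whole step has probability $\gtrsim\varepsilon^{d/2+\beta/2+1}\ge\varepsilon^q$. Rescaling $\varepsilon$ by a constant finishes the proof. ∎

## IV. Practical aspects of underestimated bounds

**Choosing the weight.** Conditions (1) and (2) involve unknown quantities. Kleinbort et al. [1] ask for an automatic way to set the weights. A random weight removes both the tuning and the need to estimate $c^*$.

**Corollary 1.** *Set $c_{\max}=-1$, and draw $w$ uniformly from $(0,1]$, independently in each iteration. Under Assumption 1, for every $\varepsilon>0$, the probability that $\mathrm{cost}(\pi_k)>c^*+\varepsilon$ decays exponentially in $k$. If also Assumption 2 holds, $\mathcal U$ is convex and $\Upsilon^*$ has finitely many constant pieces, then $\mathbb EN_\varepsilon=O(\varepsilon^{-q})$.*

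*Proof.* For the first claim, fix a valid $\pi$ with cost below $\bar c=c^*+\varepsilon$, and choose $w_0\le1$ satisfying (1). For the second, choose $w_0\le1$ satisfying (2).

The test functions do not depend on $w$, because $\mu=0$. The stage estimates hold for every finite vertex set in $\mathcal R$ that contains the root, uniformly for $w\in[w_0/2,w_0]$. Such a weight is drawn with probability $w_0/2$. Other iterations only add vertices, and so cannot undo a completed stage. ∎

**Hybrid planning.** For the same reason, Theorems 1, 2 and 4 remain true if every second iteration is given to another planner that only adds vertices in $\mathcal R$. This covers the hybrid scheme of [1].

## V. Exact rates for a point robot

Let $d=D\ge2$, $f(x,u)=u$ and $g=1$, and let $\mathcal U$ be the unit ball. Let the goal be an open ball. Assume that the shortest segment from $x_{\rm init}$ to its closure has positive length and lies in $\mathcal F$. Then Assumptions 1 and 2 hold.

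**Theorem 5.** *For this problem, if (2) holds, then*

$$\mathbb EN_\varepsilon=\begin{cases}\Theta(\varepsilon^{-(d+2)}),&c_{\max}>0,\\ \Theta(\varepsilon^{-(d+1)}),&c_{\max}=0,\\ O(\varepsilon^{-(d+3/4)}),&c_{\max}<0.\end{cases}$$

*The first case includes every fixed valid bound $c_{\max}\ge c^*$, with every fixed weight $w>0$.*

*Proof.* Here $\beta=(d+1)/2$, so $q\le d+3/4$. Theorem 4 gives the upper bounds.

For the lower bounds let $c_{\max}\ge0$. We examine the children of the root, as Karaman and Frazzoli [3] do for geometric RRT. Place $x_{\rm init}$ at the origin, and let $\mathbf e$ be the unit direction of the shortest segment. Draw in advance the independent pairs $(u,t)$ to be used in successive expansions of the root.

*Good children are rare.* A solution whose first edge is $(u,t)$ costs at least $c^*+t(1-u\cdot\mathbf e)$. Call the pair *good* if $t(1-u\cdot\mathbf e)\le\varepsilon$. The density of $u\cdot\mathbf e$ at $s$ is proportional to $(1-s^2)^{(d-1)/2}$. Since $d\ge2$,

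$$\Pr[\text{good}]\le\frac{\varepsilon}{T_{\rm prop}}\,\mathbb E\frac1{1-u\cdot\mathbf e}\le C\varepsilon .$$

We can therefore choose $m=\Theta(1/\varepsilon)$ such that, with probability at least $7/8$, none of the first $2m$ pairs is good.

*Short edges hide the root.* Choose finitely many balls $W_i\subset\mathcal U$ such that for each $x$ there is an $i$ with $x\cdot u\ge|x|/2$ for all $u\in W_i$. Let $\mathcal E$ be the event that, for every $i$, one of the first $m$ pairs has $u\in W_i$ and $0<t\le L\varepsilon$. For a large constant $L$ we have $\Pr[\mathcal E]\ge7/8$. These edges are free when $\varepsilon$ is small.

A sample $(x,c)$ is at least as close to the root as to the child $(tu,t)$ only if

$$x\cdot u+wc\le t(|u|^2+w)/2 .$$

So on $\mathcal E$, after $m$ expansions, the root is selected only if $|x|/2+wc\le C\varepsilon$. Since $c_{\rm rand}\ge0$, this has probability $O(\varepsilon^{d+1})$ if $c_{\max}>0$, and $O(\varepsilon^d)$ if $c_{\max}=0$. Both bounds equal $O(\varepsilon^{n-1})$.

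By Markov's inequality, the probability that $\mathcal E$ occurs and the root is expanded more than $2m$ times in $k$ iterations is $O(k\varepsilon^{n-1}/m)=O(k\varepsilon^n)$. This is at most $1/4$ when $k$ is a small constant multiple of $\varepsilon^{-n}$. For that $k$, we get $\Pr[N_\varepsilon>k]\ge1/2$. ∎

## VI. Discussion

On the smooth problems considered here, AO-RRT does not need to sample near the optimal state-cost trajectory. Samples in the costate direction suffice, and they only need to be accurate to the square root of the permitted error.

Several questions remain open. The thresholds in Theorems 2 and 3(a) do not match, and we do not know what happens between them. When the optimum touches an obstacle, we prove only near-optimality for a fixed weight and an underestimated bound. Exact optimality in that case uses the random weight of Corollary 1. We also have no matching lower bound for negative $c_{\max}$.

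Finally, our rates are asymptotic, and we have run no experiments. Small weights enlarge the constants in our bounds, so it remains to be seen at what accuracy underestimation pays off in practice.

## References

[1] M. Kleinbort, E. Granados, K. Solovey, R. Bonalli, K. E. Bekris, and D. Halperin, "Refined analysis of asymptotically-optimal kinodynamic planning in the state-cost space," *ICRA*, 2020. arXiv:1909.05569.

[2] K. Hauser and Y. Zhou, "Asymptotically optimal planning by feasible kinodynamic planning in a state-cost space," *IEEE Trans. Robotics*, 32(6), 2016.

[3] S. Karaman and E. Frazzoli, "Sampling-based algorithms for optimal motion planning," *Int. J. Robotics Res.*, 30(7), 2011.

[4] S. M. LaValle and J. J. Kuffner, "Randomized kinodynamic planning," *Int. J. Robotics Res.*, 20(5), 2001.

[5] Y. Li, Z. Littlefield, and K. E. Bekris, "Asymptotically optimal sampling-based kinodynamic planning," *Int. J. Robotics Res.*, 35(5), 2016.

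[6] Z. Zhong, S. Golestaneh, and C. Chamzas, "Terminal matters: Kinodynamic planning with a terminal cost and learned uncertainty in belief state-cost space," arXiv:2605.09046, 2026.

[7] S. A. Deshpande and J. P. How, "Dispersive forward tree search for optimal control: Coverage, complexity, and computation," arXiv:2608.26314, 2026.

[8] M. Moncton and E. Frew, "Achieving asymptotic near-optimality without δ-similarity," arXiv:2609.04464, 2026.

[9] C. Urmson and R. Simmons, "Approaches for heuristically biasing RRT growth," *IROS*, 2003.

[10] D. Ferguson and A. Stentz, "Anytime RRTs," *IROS*, 2006.

[11] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[12] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, and P. R. Wolenski, *Nonsmooth Analysis and Control Theory*. Springer, 1998.

[13] M. G. Crandall and P.-L. Lions, "Viscosity solutions of Hamilton–Jacobi equations," *Trans. Amer. Math. Soc.*, 277(1), 1983.

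[14] P. Cannarsa and C. Sinestrari, *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*. Birkhäuser, 2004.

[15] M. Kleinbort, K. Solovey, Z. Littlefield, K. E. Bekris, and D. Halperin, "Probabilistic completeness of RRT for geometric and kinodynamic planning with forward propagation," *IEEE Robotics and Automation Letters*, 4(2), 2019.
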